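# Random Projections are Optimal Linear Sketches of the SVM Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be an $n\times d$ matrix whose rows are labeled points. Paul, Boutsidis, Magdon-Ismail and Drineas showed that an oblivious projection of the rows to about $n/\epsilon^2$ dimensions retains the margin of the linear support vector machine up to relative error $\epsilon$. We prove that no linear summary of $X$ is substantially smaller, whatever computation is applied to it afterwards. Estimating the 1-norm soft margin requires $\Omega(n^2/\epsilon^2)$ linear measurements of $X$, and estimating the hard margin requires $\Omega(n^2/\epsilon)$. A Gaussian projection attains the first bound, and it attains the second when $n\ge1/\epsilon$. The hard instances encode a recursive secret-sharing scheme in $n$ points. They are ill-conditioned, and we show that they have to be: for bounded condition number, post-processing a Gaussian projection beats both bounds by any constant factor.

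## 1. Introduction

Given points $x_1,\dots,x_n\in\mathbb R^d$ with labels $y_i\in\{-1,+1\}$, the linear support vector machine (SVM) solves
$$\min_{w,b}\ \tfrac12\|w\|^2+C\sum_{i=1}^n\big(1-y_i(w^Tx_i+b)\big)_+ .\tag{1}$$
Its margin is $\gamma^*=1/\|w^*\|$, where $w^*$ is the unique optimal weight vector. Paul et al. [2014] showed that, for data of rank $\rho$, the margin survives a random projection to $r=O(\rho\epsilon^{-2}\log\rho)$ dimensions. They suggested, on experimental grounds, that this bound could be improved.

Their tables point to a way of doing so. On their first synthetic family, Gaussian projections with $r=256,512,1024$ give margins $5.67,\ 6.60,\ 7.13$, and the true margin is $7.74$. The error is systematic, so one might correct for it instead of enlarging $r$.

Such a correction works for least squares. A Gaussian projection multiplies the squared distance from a point to a $k$-dimensional subspace by $\chi^2_{r-k}/r$. Preserving that distance needs $r=\Omega(k/\epsilon)$, but after multiplying by $r/(r-k)$ it is enough to take $r=k+O(\epsilon^{-2})$. An example in which the projected margin is wrong therefore leaves open whether the true margin can be recovered. We settle this question, for projections and for all other linear summaries of the data.

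### 1.1 Notation and SVM Basics

The rows of $X\in\mathbb R^{n\times d}$ are the $x_i^T$. Both labels are assumed to occur, and $Y=\operatorname{diag}(y)$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{S_q}$ for the Schatten norms. The probability simplex is $\Delta$, and $\Pi_{\mathcal A}$ is the projection onto a closed convex set $\mathcal A$.

The dual of (1) is
$$\max_{\alpha\in\mathcal A}\ \mathbf 1^T\alpha-\tfrac12\alpha^TYXX^TY\alpha,\qquad \mathcal A=\{\alpha\in[0,C]^n:\ y^T\alpha=0\},\tag{2}$$
and $w^*=X^TY\alpha^*$. We call $\gamma^*$ the *soft margin* when $C<\infty$. When $C=\infty$ and the data are separable we call it the *hard margin*. It is then half the distance between the convex hulls of the two classes.

We use the following bound [Davidson and Szarek 2001, Theorem II.13].

**Fact G.** If $a\ge b$, then with probability at least $1-2e^{-t^2/2}$ all singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt b+t$ of $\sqrt a$.

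### 1.2 Dimension Reduction

A *linear sketch of size $m$* is a random linear map $\mathcal L:\mathbb R^{n\times d}\to\mathbb R^m$ drawn independently of $X$. A *decoder* is any measurable, possibly randomized, function of $\mathcal L$ and $\mathcal L(X)$. Both may depend on the labels and on $C$. The pair *$\epsilon$-estimates* the margin on a class of inputs if, for each input in the class, its output $\hat\gamma$ satisfies
$$|\hat\gamma^2-\gamma^{*2}|\le\epsilon\,\gamma^{*2}$$
with probability at least $2/3$.

A projection $X\mapsto XR$ with $R\in\mathbb R^{d\times r}$ is a sketch of size $nr$, and training an SVM on $XR$ is one possible decoder. General sketches may also mix different points or give some points more measurements than others. A *Gaussian projection* has independent $N(0,1/r)$ entries.

### 1.3 Our Contribution

Our main result is the following lower bound.

**Theorem 1.** *There are absolute constants $c_0,K_0>0$ such that the following hold for $0<\epsilon\le c_0$ and $n\ge K_0$.*

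1. *If $d\ge K_0n/\epsilon$, every linear sketch that $\epsilon$-estimates the hard margin of all separable inputs has size $m\ge c_0n^2/\epsilon$.*
2. *If $d\ge K_0n/\epsilon^2$ and $0<C<\infty$, every linear sketch that $\epsilon$-estimates the soft margin of all inputs has size $m\ge c_0n^2/\epsilon^2$.*

*For projections $XR$ and inputs of rank at most $\rho$, where $K_0\le\rho\le n$, every decoder needs $r\ge c_0\rho/\epsilon$ in the first case and $r\ge c_0\rho/\epsilon^2$ in the second.*

So only logarithmic factors can be removed from the soft-margin bound of Paul et al. Part 2 also holds for SVM regression (Theorem 8). Matching upper bounds follow from standard arguments.

**Proposition 2.** *The SVM trained on a Gaussian projection $\epsilon$-estimates the hard margin of rank-$\rho$ data with $r=O(\rho/\epsilon+1/\epsilon^2)$, and the soft margin with $r=O(\rho/\epsilon^2)$.*

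The optimal sketch size is therefore $\Theta(n^2/\epsilon^2)$ for the soft margin. For the hard margin it is $\Theta(n^2/\epsilon)$ when $n\ge1/\epsilon$.

Our second theorem shows that the correction suggested by the experiments does exist on well-conditioned data. In particular, no family of bounded condition number can prove Theorem 1.

**Theorem 3.** *For all $\kappa\ge1$ and $\eta>0$ there are $\epsilon_0,n_0>0$ with the following property. Let $\epsilon\le\epsilon_0$, and consider the inputs for which $XX^T$ is invertible with condition number at most $\kappa$. A Gaussian projection with a suitable decoder $\epsilon$-estimates*

1. *the hard margin with $r=\lceil\eta n/\epsilon\rceil$, if $n\ge n_0/\epsilon$;*
2. *the soft margin with $r=\lceil\eta n/\epsilon^2\rceil$, if $n\ge n_0$.*

Theorem 3 is qualitative. Its constants are far too large for practical use.

### 1.4 Prior work

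Margin preservation under random projection was studied by Balcan et al. [2006] and Shi et al. [2012], among others. Paul et al. [2014] gave bounds in terms of the rank, and Kapralov et al. [2016] gave a two-sided version. These two analyses use subspace embeddings, which need dimension $\Omega(\rho/\epsilon^2)$ [Nelson and Nguyễn 2014]. That bound does not apply to the margin, which is a single number attached to one known labeling. Epperly and Webber [2026] prove sharp lower bounds for sketched least squares, for the sketch-and-solve estimator.

The closest lower bound in our model is due to Li and Woodruff [2016]. They show that estimating the spectral norm of an $n\times(n/\epsilon^2)$ matrix needs sketch size $\Omega(n^2/\epsilon^2)$. As they do, we reduce a sketch to orthonormal measurements of a Gaussian matrix with a rank-one shift. Their task is to detect the shift. In ours the shift is always present, and the task is to decide whether it lies in a polytope. Andoni et al. [2020] and Li et al. [2023] bound the number of bits needed to evaluate or optimize the SVM objective, which is a different question. We know of no earlier tight bound for recovering the margin with an arbitrary decoder.

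Our problem is related to estimating a functional of a Gaussian mean. For non-smooth sums over coordinates, polynomial approximation beats the plug-in estimator by a logarithmic factor [Lepski et al. 1999; Cai and Low 2011]. Lower bounds built from such sums lose that factor. Theorem 3 extends the qualitative gain to functionals that are not sums over coordinates. Lossless lower bounds are known for smoothness classes [Nemirovski 2000; Koltchinskii and Zhilova 2021], but they use functionals built from exponentially many bumps. The difficulty in Theorem 1 is to lose nothing while using only linearly many points.

The construction draws on several known ideas:

- Polynomial secret sharing is due to Shamir [1979]. It was run down a tree by Mossel and Peres [2003], and recursion is used to suppress leakage by Ananth et al. [2018].
- Reducing noisy observations to erasures follows Duc et al. [2014].
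- Writing a dynamic program as a linear program follows Martin et al. [1990].
- Lemma 5 is a random-subspace argument in the style of Kashin [1977].

## 2. Secret-Sharing Polytopes

We need two sets of vectors that are far apart and look the same under constant noise. The convex hull of one of them must also have a description of linear size.

**Lemma 4.** *Let $s_0=10^{-5}$. For every integer $N_0\ge8$ there are an integer $N\in[N_0/2,N_0]$ and sets $\mathcal C_0,\mathcal C_1\subset\{0,1\}^{8N}$ of vectors with exactly $N$ ones, each set carrying a probability distribution, such that:*

- *(a) $\theta^T\theta'\le N/2$ for all $\theta\in\mathcal C_1$ and $\theta'\in\mathcal C_0$.*
- *(b) $\mathcal K=\operatorname{conv}\mathcal C_0$ is a linear image of the set of nonnegative solutions of a system of linear equations in at most $21N$ variables. The sum of the variables is constant on that set.*
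- *(c) If $g$ is an independent standard Gaussian vector, the laws of $s_0\theta+g$ for $\theta\sim\mathcal C_0$ and for $\theta\sim\mathcal C_1$ are within $0.01$ in total variation.*

*Proof.* Let $\mathbb F_l$ be the field with $q_l=2^{l+3}$ elements. For $l\ge1$ fix an injection $a\mapsto(a_1,a_2)$ from $\mathbb F_l$ to $\mathbb F_{l-1}^2$.

Consider trees whose leaves have level $0$ and in which a node of level $l\ge1$ has one child for each $t\in\mathbb F_{l-1}$. A tree of height $l$ has $B_l=q_0\cdots q_{l-1}$ leaves. Choose $L\ge 1$ with $B_L\le N_0<B_{L+1}$, and take a forest of $\lfloor N_0/B_L\rfloor<q_L$ trees of height $L$. Let $N$ be its number of leaves.

A node of level $l$ holds a symbol in $\mathbb F_l$. An internal node holding $a$ draws a uniform $b\in\mathbb F_{l-1}$ and gives child $t$ the symbol
$$f_{a,b}(t)=b+a_1t+a_2t^2 .$$
For $h\in\{0,1\}$, give every root the symbol $h$ and run this process. Write each leaf symbol as a standard basis vector of $\mathbb R^8$, and concatenate. This defines $\mathcal C_h$ and its distribution.

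(a) If $a\ne a'$, then $f_{a,b}$ and $f_{a',b'}$ agree at no more than two points. By induction, labelings with different root symbols differ on a fraction of the leaves that is at least
$$\prod_{l\ge0}(1-2/q_l)\ge1-\sum_{l\ge0}2/q_l=\tfrac12 .$$

(b) For each internal node $v$, of level $l$, introduce variables $p_{v,a,b}\ge0$ with $a\in\mathbb F_l$ and $b\in\mathbb F_{l-1}$. At a root require $\sum_bp_{v,0,b}=1$, and $p_{v,a,b}=0$ for $a\neq0$. For the child $v'$ of $v$ at position $t$, put
$$k_{v',a'}=\sum_{(a,b):\,f_{a,b}(t)=a'}p_{v,a,b}.$$
If $v'$ is internal, require $\sum_{b'}p_{v',a',b'}=k_{v',a'}$. The values $k_{v',a'}$ at the leaves form the image vector.

Every labeling with roots $0$ gives a 0/1 solution, so the image contains $\mathcal K$. Conversely, given a solution, label the forest from the top, letting a node $v$ that holds $a$ choose $b$ with probability proportional to $p_{v,a,b}$. By induction $v$ has the pair $(a,b)$ with probability $p_{v,a,b}$. The image vector is thus the mean of a random element of $\mathcal C_0$.

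The variables at each node sum to one. Their total number is
$$N\sum_{l=1}^L\frac{q_lq_{l-1}}{B_l}\le N\left(16+4+\tfrac12+\tfrac1{32}+\cdots\right)\le21N.$$

(c) Let $\varphi_a$ be the density of $N(s_0e_a,I_8)$. Any two of these laws are within $s_0/\sqrt\pi$ in total variation, so
$$\pi_0:=1-\int\min_a\varphi_a\le 7s_0/\sqrt\pi\le4s_0 .$$
Each $\varphi_a$ is a mixture of a common density, with weight $1-\pi_0$, and a density depending on $a$. Hence $s_0\theta+g$ can be simulated from an experiment that reveals each leaf symbol independently with probability $\pi_0$.

Call a leaf *exposed* if it is revealed. Call an internal node exposed if at least two of its children are. Fix the set of revealed leaves. We claim that the joint law of the revealed symbols below an unexposed node does not depend on that node's symbol.

This is trivial for a leaf. At an internal node, the subtrees are independent given the children's symbols. By induction, the unexposed children contribute laws that do not depend on their symbols. There is at most one exposed child, and its symbol $f_{a,b}(t)$ is uniform for every $a$. The claim follows.

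Let $\pi_l$ be the probability that a node of level $l$ is exposed. Then $\pi_l\le q_{l-1}^2\pi_{l-1}^2/2$, that is,
$$q_l^2\pi_l\le2\,(q_{l-1}^2\pi_{l-1})^2 .$$
Since $q_0^2\pi_0\le256s_0<0.01$, we get $q_l^2\pi_l<0.01$ for every $l$. Some root is exposed with probability at most $q_L\pi_L<0.01$. If none is, the two experiments have the same conditional law. ∎

The growth of the alphabets serves both (a) and (b). It is fast enough for the losses in distance to be summable, and slow enough for the numbers of variables per leaf to be summable.

## 3. The margin cannot be recovered from a smaller Sketch

A general sketch could spend its whole budget on a few coordinates of $\theta$ and read them almost exactly. We prevent this by rotating $\theta$ together with a random mask. From now on $P=8N$.

**Lemma 5.** *Fix $S\in\mathbb R^{m\times2P}$ and $\sigma>0$. Let $O=[O_1\ O_2]$ be a uniformly random $2P\times2P$ orthogonal matrix, split into two blocks of $P$ columns, and let $\Omega=I+\sigma^2SO_2O_2^TS^T$. With probability at least $1-2e^{-P/32}$,*
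$$\|\Omega^{-1/2}SO_1\|\le\frac{21\|S\|_F}{\sqrt P}+\frac{10}{\sigma}.$$

*Proof.* Let the columns of $W$ be the top $P/4$ right singular vectors of $S$. On their orthogonal complement, $S$ has norm at most $2\|S\|_F/\sqrt P$.

The matrix $O^TW$ is distributed as $Z(Z^TZ)^{-1/2}$, with $Z$ a $2P\times P/4$ standard Gaussian matrix. Let $Z_2$ be the lower half of $Z$. Each of the two sides of Fact G fails with probability at most $e^{-t^2/2}$. Taking $t=\sqrt P/4$ gives, with the stated probability,
$$\sigma_{\min}(O_2^TW)\ge\frac{\sigma_{\min}(Z_2)}{\|Z\|}\ge\frac{1/4}{\sqrt2+3/4}\ge\frac1{10}.$$

For every unit vector $v$ there is then a $v'$ with $\|v'\|\le10$ and $W^T(O_1v-O_2v')=0$. Also $\|\Omega^{-1/2}\|\le1$ and $\|\Omega^{-1/2}SO_2\|\le1/\sigma$. Therefore
$$\|\Omega^{-1/2}SO_1v\|\le\|S(O_1v-O_2v')\|+\frac{\|v'\|}\sigma\le\frac{2\sqrt{101}\,\|S\|_F}{\sqrt P}+\frac{10}\sigma.\qquad∎$$

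**The rotated polytope.** Apply Lemma 4 with $N_0=\lfloor n/109\rfloor$. To the system in part (b), whose image vector is $k$, add variables $p^+,p^-\in\mathbb R^{2P}_{\ge0}$ and the equations
$$p^+-p^-=O_1k,\qquad \mathbf 1^T(p^++p^-)=4N.$$
These can be satisfied for every $k\in\mathcal K$, because $\|O_1k\|_1\le\sqrt{2P}\sqrt N=4N$.

There are now $n_1\le53N$ variables, and their sum is constant. Divide them by that constant, and use $\mathbf 1^T\alpha=1$ to make the equations homogeneous. This gives matrices $E\in\mathbb R^{2P\times n_1}$ and $F\in\mathbb R^{n_1\times n_1}$ with
$$\{E\alpha:\ \alpha\in\Delta,\ F\alpha=0\}=O_1\mathcal K.\tag{3}$$
Here $F$ is the orthogonal projector onto the span of the equations. The matrix $E$ just reads off $p^+-p^-$, so it does not depend on $O$.

**The data.** Rescaling $X$ lets us assume $C=1$ in the soft case. Let $\epsilon\le10^{-4}$, $\sigma=20/s_0$ and $d_0=d-n_1\ge d/2$. Set
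$$\text{hard case: }\ \mu=\sqrt{1000\epsilon},\ \ \beta=\mu/100;\qquad\text{soft case: }\ \mu=1000\epsilon,\ \ \beta=1/100 .$$
In both cases $\lambda:=\beta\mu=10\epsilon$. Given a bit $h$, draw the following independently:

- a vector $\theta\sim\mathcal C_h$ and a mask $\xi\sim N(0,\sigma^2I_P)$;
- a uniformly random rotation $O$ and a uniformly random unit vector $u\in\mathbb R^{d_0}$;
- a $2P\times d_0$ standard Gaussian matrix $G$.

For a large number $\Gamma$, define
$$H=\frac{G}{\sqrt{d_0}}-\frac{\mu}{\sqrt N}(O_1\theta+O_2\xi)u^T,\qquad x_i=\Big(u+\frac\beta{\sqrt N}H^TEe_i,\ \ \Gamma Fe_i\Big)\in\mathbb R^d\quad(1\le i\le n_1).$$
In the soft case add the point $x_0=(u/2,0)$. The data set consists of each $x_i$ with label $+1$ and each $-x_i$ with label $-1$. We fill it up to $n$ points with copies of the *padding point* $(2u,0)$, labeled $+1$. At least one copy is used.

**Theorem 6.** *Under the assumptions of Theorem 1 there is a deterministic $\Gamma$ such that, for each $h$, with probability at least $0.98$,*
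$$\gamma^{*2}\le1-18\epsilon\ \text{ if }h=0,\qquad\gamma^{*2}\ge1-11\epsilon\ \text{ if }h=1,$$
*and in the hard case the data are separable.*

*Proof.* Leave out the padding for now. By symmetry and convexity the offset $b=0$ is optimal. The hard margin is then $\min_{\alpha\in\Delta}\|\sum_i\alpha_ix_i\|$. In the soft case $w^*=\sum_i\alpha_ix_i$, where $\alpha$ maximizes $\sum_i\alpha_i-\frac12\|\sum_i\alpha_ix_i\|^2$ subject to $0\le\alpha_i\le2$.

In both problems $\Gamma$ enters only through the penalty $\Gamma^2\|F\alpha\|^2$, where $F$ acts on $\alpha_1,\dots,\alpha_{n_1}$. Fix the random variables and let $\Gamma\to\infty$. The penalized optimum is at least as good as the optimum under the constraint $F\alpha=0$. By compactness, every limit point of penalized solutions is therefore a constrained solution, and the penalty tends to zero. By strict convexity all constrained solutions have the same $\sum_i\alpha_ix_i$. So this vector converges, and we first analyze the constrained problems.

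By (3), the convex combinations of $x_1,\dots,x_{n_1}$ with $F\alpha=0$ are exactly the vectors $(z(k),0)$ with $k\in\mathcal K$, where
$$z(k)=\Big(1-\lambda\frac{\theta^Tk}N\Big)u+\frac{\beta}{\sqrt{Nd_0}}G^TO_1k .$$
The mask has dropped out because $O_2^TO_1=0$.

For large $K_0$, Fact G and Markov's inequality show that, with probability at least $0.99$,
$$\|G\|\le2\sqrt{d_0},\qquad\|Gu\|\le\mu\sqrt{d_0}/100 .$$
Assume this event, and put $\zeta(k)=1-u^Tz(k)$. Since $\|k\|\le\sqrt N$,
$$\|z-u\|\le3\beta,\qquad\Big|\zeta-\lambda\frac{\theta^Tk}N\Big|\le0.01\lambda,\qquad\|z\|^2=1-2\zeta+\|z-u\|^2\in[0.99,1.01].\tag{4}$$
If $h=0$, the choice $k=\theta$ gives $\max\zeta\ge0.99\lambda$. If $h=1$, Lemma 4(a) gives $\max\zeta\le0.51\lambda$.

*Hard case.* Here $\|z-u\|^2\le9\beta^2=0.09\lambda$. By (4), the limiting squared margin $\min_k\|z(k)\|^2$ is positive. It is at most $1-1.89\lambda$ if $h=0$, and at least $1-1.02\lambda$ if $h=1$. The limiting weight vector is $z/\|z\|^2$ at the minimizer.

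*Soft case.* Put $t=\sum_{i\ge1}\alpha_i$, and drop the upper bounds on these multipliers. We must maximize
$$\alpha_0+t-\tfrac12\|w\|^2,\qquad w=\tfrac12\alpha_0u+t\,z(k).$$
At $\alpha_0=2$ the objective equals $\frac32+t\zeta-\frac12t^2\|z\|^2$. The best $k$ therefore maximizes $\zeta_+/\|z\|$, and
$$t=\zeta_+/\|z\|^2,\qquad\|w\|^2=1+t(2-\zeta).$$
Since $t<0.01$, the dropped bounds hold. The derivative in $\alpha_0$ is $1-\frac12u^Tw>0$, so by concavity this point is a global maximizer.

If $h=0$, then $t\ge0.99\lambda/1.01$, so $\|w\|^2\ge1+1.9\lambda$. If $h=1$, then $t\le0.51\lambda/0.99$, so $\|w\|^2\le1+1.04\lambda$.

In both cases the limit satisfies the claimed inequalities strictly, and it has $u^Tw>0.9$. Pointwise convergence implies convergence in probability. So for a large deterministic $\Gamma$ the same inequalities hold outside a further event of probability $0.01$. The padding point then has zero hinge loss at the optimum, and adding it does not change the optimum. ∎

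Next we show that a small sketch carries almost no information about $h$.

**Theorem 7.** *Let $N$ be larger than an absolute constant, and let $\mathcal L$ be a fixed linear map into $\mathbb R^m$ with $m\le(s_0/150)^2N^2/\mu^2$. Then the laws of $(u,O,\mathcal L(X))$ for $h=0$ and $h=1$ are within $0.03$ in total variation.*

*Proof.* The matrix $X$ is the sum of a function of $(u,O)$ and a fixed linear function of $H$. This uses the fact that $E$ does not depend on $O$. So $\mathcal L(X)$ is determined by $u$, $O$ and at most $m$ numbers $\langle L_a,H\rangle$, where the $L_a$ are fixed matrices. We may take them orthonormal in the Frobenius inner product.

Multiplied by $\sqrt{d_0}$, these numbers form the vector
$$o=g-S(O_1\theta+O_2\xi).$$
Here $g$ is standard Gaussian and independent of $(u,O,\theta,\xi)$, and row $a$ of $S$ is $\mu\sqrt{d_0/N}\,(L_au)^T$.

We have $\mathbb E\|S\|_F^2\le\mu^2m/N$, so $\|S\|_F\le10\mu\sqrt{m/N}$ with probability at least $0.99$. The rotation $O$ is independent of $S$. By Lemma 5, with probability at least $0.98$ over $(u,O)$, the matrix $D=-\Omega^{-1/2}SO_1$ satisfies
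$$\|D\|\le75\mu\sqrt m/N+s_0/2\le s_0 .$$

Fix such $u$ and $O$. Given $\theta$, the vector $\Omega^{-1/2}o$ has law $N(D\theta,I)$. It can be simulated from a sample of $N(s_0\theta,I)$, by applying $D/s_0$ and adding independent Gaussian noise of covariance $I-DD^T/s_0^2$. By Lemma 4(c), the conditional total variation distance is at most $0.01$. The law of $(u,O)$ does not depend on $h$, so the theorem follows. ∎

*Proof of Theorem 1.* Draw $h$ uniformly. By Theorem 6, comparing an $\epsilon$-estimate $\hat\gamma^2$ with $1-15\epsilon$ identifies $h$ with probability at least $2/3-0.02$. If $m\le(s_0/150)^2N^2/\mu^2$, then Theorem 7 bounds the success probability of every test by $0.515$, for each realization of the sketch. So $m>(s_0/150)^2N^2/\mu^2$. Since $N=\Omega(n)$, and $\mu^2$ is $10^3\epsilon$ or $10^6\epsilon^2$, both bounds follow.

For the last statement, take the instance with $\rho$ points and repeat its padding point until there are $n$. The rank is at most $\rho$, and $XR$ is determined by a sketch of size $\rho r$ of the smaller instance. ∎

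*Proof of Proposition 2.* For the hard margin, let $z$ be the shortest vector in the difference of the two convex hulls. Let $\mathcal W$ be the orthogonal complement of $z$ in the row space of $X$. Every vector in that difference lies in $tz+\mathcal W$ for some $t\ge1$. So the projected margin $\tilde\gamma$ satisfies
$$\operatorname{dist}(R^Tz,R^T\mathcal W)\le2\tilde\gamma\le\|R^Tz\| .$$
The squares of the two ends are distributed as $\|z\|^2\chi^2_{r-\rho+1}/r$ and $\|z\|^2\chi_r^2/r$. Chebyshev's inequality finishes this case.

For the soft margin we avoid the identity $\|w^*\|^2=\mathbf 1^T\alpha^*$ used by Paul et al., which requires zero hinge loss. Let $V$ be an orthonormal basis of the row space, and let $M=V^TRR^TV$. By Fact G, $\delta:=\|M-I\|=O(\sqrt{\rho/r})$ with probability at least $0.9$.

Let $v$ and $\tilde v$ be the values of $V^TX^TY\alpha$ at the original and projected dual solutions. Adding the two first-order optimality conditions gives $(M\tilde v-v)^T(\tilde v-v)\le0$, and hence $\|\tilde v-v\|\le\delta\|\tilde v\|$. The two squared weight norms are $\|v\|^2$ and $\tilde v^TM\tilde v$, so their ratio is $1+O(\delta)$. ∎

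We end the section with SVM regression. Its loss is $(|y_i-w^Tx_i-b|-\omega)_+$, for real targets $y_i$ and a tube width $\omega>0$, and its margin is again $1/\|w^*\|$.

**Theorem 8.** *Part 2 of Theorem 1 holds for SVM regression, for every fixed $C,\omega>0$.*

*Proof.* In the soft instance replace the labels $\pm1$ by targets $\pm(1+\omega)$. The regression loss is at least the hinge loss, with equality when the prediction has absolute value at most $1+2\omega$. For a large deterministic $\omega$, the classification optimum is thus the regression optimum with probability at least $0.99$. The proof of Theorem 1 tolerates this loss. Rescaling the targets and $X$ converts the instance to any prescribed $\omega$ and $C$. ∎

## 4. Decoding on Well-Conditioned Data

When $XX^T$ is well-conditioned, a bounded number of projected gradient steps nearly solves (2). We show that linear functionals of the result can be estimated from noisy input, with an error much smaller than the norm of the noise.

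### 4.1 Estimation from noisy copies

Let $\theta\in\mathbb R^n$ and a covariance $\Lambda\preceq2I$ be unknown. We observe
$$o_j=\theta+2^{j/2}g_j,\qquad j=1,2,\dots,\tag{5}$$
with independent $g_j\sim N(0,\Lambda)$.

In this subsection, "bounded" and $O(\cdot)$ refer to constants that may depend on accuracy parameters and moment orders. They never depend on $n$, $\theta$, $\Lambda$ or the instance. An object is *known* if it is computed from a bounded number of observations and from data given in advance. An observation is *fresh* if it has not yet been used. The normalized difference of two fresh observations is a known $N(0,\Lambda)$ vector, which we call a *noise vector*.

A *field* is a known polynomial map $p:\mathbb R^n\to\mathbb C^n$ of bounded degree. Let $h_1,h_2,\dots$ be auxiliary independent $N(0,\Lambda)$ vectors. Write $\partial_h$ for a directional derivative and $\nabla$ for the Jacobian. Call $p$ *tame* if, for all $k\ge0$ and $q\ge2$,
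$$\mathbb E\,\|\nabla\partial_{h_1}\cdots\partial_{h_k}p(\theta)\|_{S_q}^q=O(n).$$
Call it *small* if, in addition, $\mathbb E\|p(\theta)\|_q^q=O(n)$ for all $q\ge2$.

Tameness is preserved by sums, by real parts, by adding known vectors, and by multiplying by known matrices of bounded norm. For $q\ge2$, the $q$th powers of the row norms of a matrix $J$ sum to at most $\|J\|_{S_q}^q$. Hence a tame field satisfies
$$\mathbb E\|\partial_{h_1}\cdots\partial_{h_k}p(\theta)\|_q^q=O(n)\qquad(k\ge1).\tag{6}$$

Small fields are closed under sums and under known bounded diagonal matrices. They are also closed under coordinatewise products. This follows from the Leibniz rule, (6), the Cauchy–Schwarz inequality, and $\|\operatorname{diag}(a)J\|_{S_q}\le\|a\|_{2q}\|J\|_{S_{2q}}$.

**Lemma 9.** *A real tame field of degree at most $D$ can be written as*
$$p(x)=c+\sum_{k=1}^DT_k(x-o_{k1},\dots,x-o_{kk}).$$
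*Here $c$ is a known vector, and the $o_{kj}$ are fresh observations, taken in the order $k=D,\dots,1$. Each $T_k$ is a real symmetric $k$-linear map that is known before $o_{k1},\dots,o_{kk}$ are taken. Moreover:*

- *(a) Filling each slot $j$ of $T_k$ with either $x-o_{kj}$ or its own fresh noise vector gives a small field.*
- *(b) For every unit vector $a$ known beforehand, $\mathbb E\,(a^T(p(\theta)-c))^2=O(\sqrt n)$.*

*Proof.* Put $p_D=p$. Given a tame $p_k$ of degree at most $k$, let $T_k$ be its constant $k$th derivative divided by $k!$. Then
$$p_{k-1}=p_k-T_k(x-o_{k1},\dots,x-o_{kk})$$
has degree at most $k-1$.

Consider a field as in (a). At $x=\theta$ its slots hold independent centered Gaussian vectors. They are independent of $T_k$, and their covariances are bounded multiples of $\Lambda$. Each matrix in the definition of tameness is therefore a sum of boundedly many terms, each distributed as a bounded multiple of
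$$T_k(\cdot,h_1,\dots,h_{k-1})=\nabla\partial_{h_1}\cdots\partial_{h_{k-1}}p_k(\theta)/k!.\tag{7}$$
Together with (6) for $p_k$, this proves (a). In particular $p_{k-1}$ is tame, and we continue down to $c=p_0$.

For (b), integrate over $o_{k1}$ first. The second moment of the $k$th term is at most a constant times the expected squared spectral norm of (7). That is $O(\sqrt n)$ by the $S_4$ bound. ∎

Call a real random vector $f$ *approximable* if, for every $\eta'>0$, there is a real tame field $p$ with $\mathbb E\|p(\theta)-f\|^2\le\eta'^2n$. The vector $\theta$ is approximable, using $p(x)=x$. Approximable vectors are closed under sums, known shifts and known matrices of bounded norm. They are also closed under limits in the norm $(\mathbb E\|\cdot\|^2/n)^{1/2}$, taken uniformly over instances.

By Lemma 9(b), if $f$ is approximable and $a$ is a known unit vector, then $a^Tf$ can be estimated with root mean square error $\eta'\sqrt n+O(n^{1/4})$.

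**Lemma 10.** *If $f$ is approximable, then so are:*

- *(a) $(\phi_i(f_i))_{i\le n}$, for known 1-Lipschitz functions $\phi_i$;*
- *(b) $\Pi_{\mathcal A}(f)$, for a known set $\mathcal A$ of the form (2) with $0<C\le\infty$.*

*Proof.* Both maps are nonexpansive, so we may assume $f=p(\theta)$ with $p$ tame. By Lemma 9,
$$f=c+e,\qquad e=\sum_kT_k(\xi_k),\qquad\xi_k=(\theta-o_{k1},\dots,\theta-o_{kk}),$$
and $\mathbb E\|e\|_4^4=O(n)$. For $b>0$ it follows that
$$\mathbb E\sum_ie_i^2\,\mathbf 1\{|e_i|>b\}=O(n)/b^2.\tag{8}$$

(a) Extend $t\mapsto\phi_i(c_i+t)-\phi_i(c_i)$ from $[-b,b]$, by reflection, to a $4b$-periodic 1-Lipschitz function. Outside $[-b,b]$ this changes the function by at most $2|t|$, which by (8) is negligible for large $b$. A Fejér mean of bounded order approximates the periodic function uniformly, and its coefficients are known and bounded.

It therefore suffices, for a fixed frequency $\omega$, to approximate by a small field the coordinatewise product
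$$\prod_kF_k(\xi_k),\qquad F_k=\exp(\mathrm i\omega T_k).$$

Given $T_k$, let $\bar F_k$ be the truncation at degree $K$ of the Hermite expansion of $F_k$ under the law of $\xi_k$. The Gaussian Dirichlet energy weights the component of degree $j$ by $j$, and $T_k(\xi_k)$ has pure degree $k$. So, in each coordinate and conditionally on all earlier observations,
$$\mathbb E|\bar F_k|^2\le1,\qquad\mathbb E|F_k-\bar F_k|^2\le\frac{k\omega^2}K\,\mathbb E\,T_k(\xi_k)^2 .$$
Now write
$$\prod_kF_k-\prod_k\bar F_k=\sum_j\Big(\prod_{k>j}F_k\Big)(F_j-\bar F_j)\Big(\prod_{k<j}\bar F_k\Big).$$
The first factor has modulus one. The last is removed from the second moment by integrating out $\xi_1,\xi_2,\dots$ in turn. The expected squared norm of the difference is thus $O(n)/K$, with a constant that does not depend on $K$.

The truncations depend on the unknown $\Lambda$, so we compute them by sampling. Let $G,G'$ be independent copies of $\xi_k$, built from noise vectors. Stroock's formula expresses the Hermite coefficients of a smooth function as its expected derivatives [Nourdin and Peccati 2012, Chapter 2]. The Hermite tensor of order $j$ is $\mathbb E(\xi+\mathrm iG')^{\otimes j}$. Together these give
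$$\bar F_k(\xi)=\mathbb E_{G,G'}\sum_{j=0}^K\frac1{j!}\frac{d^j}{dt^j}\Big|_{t=0}F_k\big(G+t(\xi+\mathrm iG')\big).$$

Substitute $\xi=(x-o_{k1},\dots,x-o_{kk})$. The expression inside the expectation is then $\exp(\mathrm i\omega T_k(G))$ times a fixed coordinatewise polynomial in the fields of Lemma 9(a). So it is a small field.

Multiply these fields over $k$, with separate $G,G'$ for each $k$. The product is small, and its mean over the noise vectors, at $x=\theta$, is $\prod_k\bar F_k(\xi_k)$. Averaging $J$ independent copies leaves a mean square error $O(n)/J$. Choosing $K$ large, and then $J$, proves (a).

(b) Let $e'$ be $e$ with its coordinates clipped to $[-b,b]$, and put $z=c+e'$. By (a), $z$ is approximable. By (8), it suffices to treat $\Pi_{\mathcal A}(z)$.

Let $[\cdot]$ denote coordinatewise clipping to $[0,C]$, and put $\psi(t)=y^T[z-ty]$. This function is nonincreasing and $n$-Lipschitz, and $\Pi_{\mathcal A}(z)=[z-t^*y]$ for any root $t^*$. Let $t_0$ be a root of the same function with $c$ in place of $z$, so that $t_0$ is known. Since $\|z-c\|_\infty\le b$, we can choose $t^*$ with $|t^*-t_0|\le b$.

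Iterate $t_{j+1}=t_j+\psi(t_j)/n$. The iteration map is nondecreasing and 1-Lipschitz, and it fixes $t^*$. So $t_j$ moves toward $t^*$ without crossing it, in steps of nonincreasing length. Hence $|\psi(t_j)|\le nb/j$.

The coordinates of $[z-t_jy]-[z-t^*y]$ are at most $b$ in absolute value, and their absolute values sum to $|\psi(t_j)|$. This vector therefore has squared norm at most $nb^2/j$. Finally, $\|yy^T/n\|=1$, so induction and part (a) show that $t_jy$ and $[z-t_jy]$ are approximable. Take $j$ large. ∎

### 4.2 The decoder

*Proof of Theorem 3.* Let $\delta=\sqrt{n/r}$, which is small when $\epsilon_0$ is. In this proof $O(\cdot)$ hides absolute constants. The columns of $\sqrt r\,YXR$ are independent samples from $N(0,\Sigma)$, where $\Sigma=YXX^TY$.

*A preliminary solution.* Let $A^2$ be the second-moment matrix of the first half of the samples, with $A$ positive definite, and put $M=A^{-1}\Sigma A^{-1}$. By Fact G, with probability $0.99$ we have $\|M-I\|=O(\delta)$, and $A^2$ has condition number at most $2\kappa$. Condition on such an $A$.

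In the variable $v=A\alpha$, problem (2) maximizes $\ell^Tv-\frac12v^TMv$ over the known set $\mathcal V=A\mathcal A$, where $\ell=A^{-1}\mathbf 1$. Its solution $v^*$ satisfies $\|w^*\|^2=v^{*T}Mv^*$. Define
$$v(x)=\Pi_{\mathcal V}(\ell-x),\qquad v_0=v(0)\neq0 .$$
Rescaling $\ell$, $\mathcal V$ and $\alpha$ by known factors, we may assume $\|v_0\|=\|A\|=1$. Optimality gives $v^*=v((M-I)v^*)$, so $\|v^*-v_0\|=O(\delta)$.

*Noisy copies.* Whitening the other $r'$ samples gives a matrix $Z$ with independent $N(0,M)$ columns. Put
$$t=Z^Tv_0,\qquad\nu=v_0^TMv_0,\qquad\hat\nu=\|t\|^2/r',\qquad\theta=(\hat\nu/\nu)Mv_0-v_0 .$$
With probability $0.99$ we have $\hat\nu=\nu+O(r^{-1/2})$. Condition on such a $t$. Writing $\theta_*=(M-I)v_0$, we get
$$\|\theta-\theta_*\|=O(r^{-1/2}),\qquad\|\theta\|=O(\delta),\qquad\theta^Tv_0=\hat\nu-1.$$

Given $t$, the columns of $Z-Mv_0t^T/\nu$ are independent $N(0,\Lambda)$ vectors, with $\Lambda\preceq M\preceq2I$. For any $J<r'$ there are orthonormal vectors $a_1,\dots,a_J$ with $a_j^Tt=2^{-j/2}\|t\|$, because $\sum_{j\le J}2^{-j}<1$. With $\tau=\hat\nu/\|t\|=\Theta(r^{-1/2})$,
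$$2^{j/2}Za_j-v_0/\tau=\theta/\tau+2^{j/2}g_j,$$
where the $g_j$ are independent $N(0,\Lambda)$ vectors. This is model (5) for the vector $\theta/\tau$, whose norm is $O(\sqrt n)$.

For $s\in[0,1]$, the vector $A^{-1}v(s\theta)$ is the fixed point of
$$\alpha\mapsto\Pi_{\mathcal A}\big(\alpha+A(\ell-s\theta-A\alpha)\big).$$
This map contracts by a factor $1-1/(2\kappa)$, and the known point $A^{-1}v_0$ is within $\sqrt{2\kappa}\|\theta\|$ of its fixed point. Applying Lemma 10 to a bounded number of steps shows that $v(s\theta)/\tau$ is approximable.

So for any fixed $\eta'>0$ and large $n$, the inner product of $v(s\theta)$ with a known unit vector can be estimated within $\eta'\delta$, with probability $0.99$. Taking Riemann sums, the same is true of
$$f=\int_0^1(v(s\theta)-v_0)\,ds,$$
which has norm $O(\delta)$.

*Soft margin.* Since $v(\cdot)$ is nonexpansive, $\|v^*-v(\theta)\|=O(\delta^2+r^{-1/2})$. Therefore
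$$\|w^*\|^2=\hat\nu+2v_0^T(v(\theta)-v_0)+O(\delta^2+r^{-1/2}).$$
Estimating the middle term leaves a total error $O(\delta(\eta'+\delta+n^{-1/2}))$, and here $\delta\le\epsilon/\sqrt\eta$.

*Hard margin.* Now $\mathcal V$ is a cone, so $\|w^*\|^2$ is twice the optimal value. Let
$$\Phi(x)=\max_{v\in\mathcal V}\ (\ell-x)^Tv-\tfrac12\|v\|^2 .$$
Then $\Phi(0)=\frac12$ and $\nabla\Phi(x)=-v(x)$. We have the identity
$$v^TMv=\|v\|^2+2\theta_*^Tv-\theta_*^Tv_0+(v-v_0)^T(M-I)(v-v_0).$$
Its last term is $O(\delta^3)$ at both $v^*$ and $v(\theta_*)$. Consequently
$$\|w^*\|^2=2\Phi(\theta_*)+\theta_*^Tv_0+O(\delta^3)=2-\hat\nu-2\theta^Tf+O(\delta^3+r^{-1/2}).$$

Set aside the first observation, which gives $\hat\theta=\theta+\sqrt2\,\tau g_1$. With probability $0.99$ we have $\|\hat\theta\|=O(\delta)$ and $\theta^Tf=\hat\theta^Tf+O(\tau\delta)$. We estimate $\hat\theta^Tf$ from the other observations. The total error is $O(\eta'\delta^2+\delta^3+r^{-1/2})$, and here $\delta^2\le\epsilon/\eta$ and $r^{-1/2}\le\epsilon/\sqrt{\eta n_0}$.

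In both cases $\|w^*\|^2=1+O(\delta)$. Choosing $\eta'$ and $\epsilon_0$ small, and then $n_0$ large, makes the error at most $\epsilon/3$ with probability at least $2/3$. Taking the reciprocal and undoing the known rescaling gives the estimate of $\gamma^{*2}$. ∎

## 5. Conclusions and open problems

In the worst case, projecting with a Gaussian matrix and training an SVM on the result is optimal, up to a constant factor, among all linear sketches and all decoders of the margin. The required size is $\Theta(n^2/\epsilon^2)$ for the soft margin, and $\Theta(n^2/\epsilon)$ for the hard margin when $n\ge1/\epsilon$. On well-conditioned data a decoder can remove almost all of the projection's systematic error, and both bounds can be beaten.

Three questions remain. We do not know how the saving in Theorem 3 depends on $n$ and $\kappa$, or whether a simple decoder achieves it, for example extrapolation in $1/r$. Our lower bound counts real linear measurements, and a matching bound on the memory of streaming algorithms would need a further argument. Finally, our hard instances have a very large ratio of radius to margin, and the optimal sketch size under a bound on that ratio is not determined here.
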